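\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumitem}
\usepackage[round]{natbib}

\theoremstyle{definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{algorithm}{Algorithm}
\newtheorem{fact}{Fact}
\newtheorem*{claim}{Claim}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cF}{\mathcal{F}}

\begin{document}

\title{Stable matchings with assignment constraints\\ in uniformly random markets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We ask how likely it is that assignment constraints, fixed before preferences are drawn, are compatible with stability.
The market is one-to-one, with $n$ workers, $n$ firms, and complete, independent, uniformly random preferences.
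Our main result is an asymptotic formula that holds uniformly over all lists of constraints: the probability is $1-n^{-1/h}+o(1)$, where $h$ is an explicit function of the list.
It follows that a designer can forbid $n(\ln\ln n+\ln\ln\ln n+O(1))$ pairs if they are spread evenly, and that no arrangement allows more.
It also follows that a list is very likely to be compatible with stability whenever the share of perfect matchings satisfying it is much larger than $1/\ln n$.
\end{abstract}

\section{Introduction}\label{sec:intro}

A market designer who insists on stability can choose only among the stable matchings.
This paper asks how much that choice is worth in a large random market.
We describe the designer's wishes by the {\it assignment constraints} of \cite{GNY}, which tell each participant who their partner must be chosen from and who it must not be.

Picture a clearing house that assigns $n$ junior doctors to $n$ hospitals, each with one position.
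Before anyone has submitted preferences, the designer announces that each of $k$ cardiologists is to be placed in the rural half of the hospitals.
Or perhaps she gives every doctor a few hospitals that are ruled out by conflicts of interest.
Once preferences arrive, the algorithm of \cite{GNY} tells her whether some stable matching keeps the promise.
But she has to make the promise first.
How large can $k$ safely be, and how many conflicts of interest can she declare?
Both are cases of the following problem.

\medskip
{\sc Likely Feasibility}: {\em Given a list of assignment constraints, what is the probability that a market with uniformly random preferences has a stable matching that satisfies it?}
\medskip

We solve this problem asymptotically for one-to-one markets with complete preferences.
When both sides have $n$ members, every stable matching is perfect, so a list of constraints amounts to a set $B$ of forbidden pairs.
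The answer depends on $B$ through a single number.

\begin{definition}\label{def:burden}
Charge each pair in $B$ to whichever of its two members belongs to more pairs of $B$, and to the worker in case of a tie.
Let $na_v$ be the number of pairs charged to participant $v$.
The {\it burden} of $B$ is
\[
h(B)=\sum_{S\neq\emptyset}\frac{1}{|S|}\prod_{v\in S}\frac{a_v}{1-a_v},
\]
where $S$ ranges over the nonempty sets of participants. If some $a_v=1$, then $h(B)=\infty$.
\end{definition}

Theorem~\ref{thm:main} states that, uniformly over all $B$, some stable matching avoids $B$ with probability
\[
1-n^{-1/h(B)}+o(1).
\]
So the market can bear a burden of order $\ln n$.
The theorem also says what the constraints cost the workers.
For fixed $x\in(0,1]$, they can be met by a stable matching with average worker rank at most $n^x$ with probability $1-n^{-x/h(B)}+o(1)$.

The formula has three consequences for the designer.
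First, she can place about $\log_2\ln n$ cardiologists (Section~\ref{sec:example}).
Second, if she forbids $n(\ln\ln n+\ln\ln\ln n+c)$ evenly spread pairs, then she succeeds with probability tending to $1-\exp(-e^{-c})$, and no arrangement of that many pairs does asymptotically better (Corollary~\ref{cor:number}).
Third, whatever form the constraints take, she very likely succeeds if they are satisfied by a share of all perfect matchings that is much larger than $1/\ln n$.
She very likely fails if the share is much smaller than $1/(\ln n\ln\ln n)$ (Corollary~\ref{cor:share}).
This room for manoeuvre vanishes when the two sides differ in size (Proposition~\ref{prop:unbalanced}).
We do not treat many-to-one markets or correlated preferences.

The rest of the introduction sketches the argument and reviews earlier work.
Section~\ref{sec:model} sets up the model and replaces $B$ by independent random constraints.
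Section~\ref{sec:DA} relates the search for a solution to a simple Markov chain.
Section~\ref{sec:formula} states the formula and applies it to our example.
Proofs are collected in Appendix~\ref{app:proofs}.

\subsection{Overview of the argument}

This sketch is informal.
One way to look for a stable matching that avoids $B$ is to run deferred acceptance, dissolve a forbidden pair in the outcome, let the proposals resume, and repeat.

After $j$ proposals, a typical firm has received about $j/n$ of them, so it accepts the next one with probability about $n/j$.
On the time scale $\ln j$, therefore, every firm changes partner at rate one, and so does every worker.
The search begins after about $n\ln n$ proposals and cannot go beyond $n^2$, which gives it about $\ln n$ units of time.

Each time participant $v$ changes partner, the new pair is one of those charged to $v$ with probability about $a_v$.
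Imagine that $v$ holds a coin with this bias and tosses it at rate one.
The search succeeds when all coins show tails together.
The expected wait for that moment is exactly $h(B)$, and a long wait is nearly exponentially distributed.
This suggests a success probability of $1-\exp(-\ln n/h(B))$.

Three things stand between this picture and a proof.
The set $B$ is arbitrary, so the coins are not independent; we deal with this by relabelling the participants at random.
The search depends on the constraints that it has met, and firms do not accept at exactly equal rates; we build a coupling under which the resulting errors are unlikely ever to change a coin.
Finally, the picture fails when workers approach the ends of their lists.
The stable matchings found there are very good for firms, so we reach them by running the search from the other side.

\subsection{Related work}

Work on required and forbidden pairs has been algorithmic.
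\cite{GI} treat required pairs, \cite{Dias} allow both kinds, and \cite{GNY} list all solutions under assignment constraints in many-to-one markets.
\cite{CM} ask what can be salvaged when there is no solution, and \cite{BH} look for a solution close to a given matching.
\cite{FFK} and \cite{CS} place such constraints in more general optimisation frameworks.
These results concern a given preference profile.

The study of random markets goes back to \cite{Wilson} and \cite{Knuth}, from whom we take the device of letting proposers draw firms with replacement.
The closest results to ours are those of \cite{KMP} and \cite{Pittel92}.
The first paper analyses a proposal process in which one participant keeps leaving her partner, and the second shows that a participant typically has $(1+o(1))\ln n$ stable partners.
By symmetry, this answers {\sc Likely Feasibility} for lists that constrain a single participant.
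We have found no earlier answer for general lists, nor an earlier threshold for the number of forbidden pairs.

\cite{Pittel89} shows that the expected number of stable matchings is asymptotic to $e^{-1}n\ln n$.
By symmetry, multiplying by the share of perfect matchings that avoid $B$ gives the expected number of solutions.
This is a poor guide to existence: at the threshold of Corollary~\ref{cor:number}(ii), it is still of order $n/\ln\ln n$.

\cite{Pittel24} studies random markets in which some pairs are inadmissible.
Such pairs can neither match nor block, and a perfect stable matching very likely survives even when each pair is admissible only with probability $3\ln^2 n/n$.
A forbidden pair, in contrast, can still block.
\cite{GNY} use a small example to show that deleting the forbidden pairs can give the wrong answer.
Our threshold shows how far apart the two problems are: almost all of the $n^2$ pairs can be deleted, but only about $n\ln\ln n$ can be forbidden.

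We rely on the law of hyperbola of \cite{Pittel92} and on the exponential approximation for hitting times of \cite{AB}.
The switching argument in Lemma~\ref{lem:independent} is of a kind that is standard in Poisson approximation \citep{BHJ}.
Proposition~\ref{prop:unbalanced} is a short deduction from the theorem of \cite{AKL} on unbalanced markets.

\section{Random constrained matching problems}\label{sec:model}

Section~\ref{sec:random} defines the problem.
Section~\ref{sec:reduce} reduces it to one in which pairs are forbidden independently.

\subsection{Random markets with assignment constraints}\label{sec:random}

Let $W$ be a set of $n$ workers and $F$ a set of $n$ firms, each with one position.

\begin{definition}
In the {\it random market}, every participant has a strict ranking of the whole of the other side, and the rankings are independent and uniformly distributed.
A matching is {\it stable} if no worker and firm prefer each other to their assignments, where being unmatched is the worst assignment.
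\end{definition}

A stable matching exists \citep{GS}, and here all of them are perfect.
A pair is {\it stable} if some stable matching contains it, and its members are then {\it stable partners}.
For a perfect matching $\mu$, let $Q(\mu)$ be the sum of the ranks that workers give their partners, with rank one for a favourite.
Let $R(\mu)$ be the corresponding sum for firms.

A list of assignment constraints gives some participants a set from which their partner must come, a set from which their partner must not come, or both.
As in \cite{GNY}, a constraint of the first kind can be replaced by forbidding all other partners.
We therefore identify a list with a set $B\subseteq W\times F$, which does not depend on the preferences.
A {\it feasible solution} is a stable matching disjoint from $B$.
Let $p_x(B)$ be the probability that there is a feasible solution $\mu$ with $Q(\mu)\le n^{1+x}$.
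Then $p(B)=p_1(B)$ is the probability that there is a feasible solution at all.

With $a_v$ and $h=h(B)$ as in Definition~\ref{def:burden}, put
\[
\beta=\sum_v a_v=\frac{|B|}{n},\qquad q=\prod_v(1-a_v),
\]
and let $d(B)$ be the share of the $n!$ perfect matchings that avoid $B$.
Throughout, $L=\ln n$ and $\ell=\ln\ln n$.
All asymptotic notation refers to $n\to\infty$ and is uniform in $B$.

\begin{example}\label{ex:rural}
Let $n$ be even and let half of the firms be rural.
The designer requires each of $k\le n/2$ named workers to be employed at a rural firm.
Then $B$ consists of the $kn/2$ pairs that join a named worker to an urban firm.
All are charged to workers, so $a_v=1/2$ for the named workers and $a_v=0$ for everyone else.
For which $k$ is a feasible solution likely?
\end{example}

\subsection{Reducing {\sc Likely Feasibility}}\label{sec:reduce}

We will see that it suffices to consider lists with $\beta\le3\ell$.
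For such a list, call a participant {\it heavy} if they belong to at least $n/L^{10}$ pairs of $B$.
The set $H$ of heavy participants has size at most $2\beta L^{10}\le L^{11}$.
Call a pair {\it ordinary} if neither member is heavy.
A pair of $B$ is charged to a participant outside $H$ exactly when it is ordinary.
So $B$ contains $\lambda n$ ordinary pairs, where $\lambda=\sum_{v\notin H}a_v$.

\begin{definition}
The random set $B^*$ contains each pair independently, and independently of the preferences, with probability $\lambda/n$ if the pair is ordinary, $a_v$ if $v$ is its only heavy member, and $0$ if both members are heavy.
\end{definition}

The sets $B$ and $B^*$ may look very different.
But only their intersections with the set of stable pairs matter, and that set is too sparse to tell them apart.

\begin{lemma}\label{lem:independent}
Suppose that $\beta\le3\ell$.
\begin{enumerate}[label=(\roman*)]
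\item Uniformly in $y$, the probability that some stable matching $\mu$ with $Q(\mu)\le y$ avoids $B$ changes by $o(1)$ when $B$ is replaced by $B^*$.
\item $d(B)=q+O(L^{-5})$.
\end{enumerate}
\end{lemma}

\section{Deferred acceptance with forbidden pairs}\label{sec:DA}

The algorithm of \cite{GNY} repeatedly deletes a forbidden pair from an extremal stable matching and prunes the market.
We need only the workers' half of this procedure, written in terms of proposals.
In this form it is the breakmarriage operation of \cite{MW71} and \cite{Gusfield}; see also Theorem~2 in \cite{CS}.

\begin{algorithm}\label{alg:DA}
Start with everyone unmatched.
\begin{description}
\item[Step 1.] While some worker is unmatched, the one with the smallest index proposes to his favourite firm among those he has not yet tried.
If there is none, report failure.
A firm accepts if and only if it prefers the proposer to all who proposed to it before.
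When it accepts, its current partner, if any, is displaced.
\item[Step 2.] Everyone is now matched.
If the matching avoids $B$, return it.
Otherwise dissolve the forbidden pair whose firm has the smallest index, and go to Step~1.
\end{description}
\end{algorithm}

Note that a firm whose pair is dissolved does not lower its standards.
The next lemma is known, and we include its short proof for completeness.

\begin{lemma}\label{lem:correct}
Every perfect matching reached by Algorithm~\ref{alg:DA} is stable.
There is a feasible solution $\mu$ with $Q(\mu)\le y$ if and only if the algorithm returns a matching after at most $y$ proposals.
\end{lemma}

We now formalise the coins of the introduction.

\begin{definition}
There are $n$ {\it slots}: a slot $v$ with $\alpha_v=a_v$ for each $v\in H$, and $n-|H|$ {\it ordinary} slots $s$ with $\alpha_s=\lambda/n$.
To {\it resample} slot $s$ is to give it the value $1$ with probability $\alpha_s$ and the value $0$ otherwise.
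Let $\pi$ be the law obtained by resampling all slots independently.
The {\it resampling chain} starts from $\pi$ and resamples each slot independently at rate one.
Let $T$ be the first time at which all values are zero.
\end{definition}

The following lemma is the heart of the paper.

\begin{lemma}\label{lem:coupling}
Suppose that $\beta\le3\ell$, and let $y$ be an integer with $nL^3\le y\le n^2/L^{31}$.
Let $P^*(y)$ be the probability that some stable matching $\mu$ with $Q(\mu)\le y$ avoids $B^*$. Then
\[
\PP\big(T\le\ln(y/n)-2\ell\big)-o(1)\ \le\ P^*(y)\ \le\ \PP\big(T\le\ln(y/n)\big)+o(1).
\]
The same holds with $R$ in place of $Q$.
\end{lemma}

To see why a coupling is possible, note that the algorithm and the chain often disagree about whether a slot is resampled.
Nearly all such slots, however, have the value $0$ and would keep it either way.
Only a disagreement that changes a value does any harm, and we show that the probability of even one tends to zero.

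\section{The formula}\label{sec:formula}

Section~\ref{sec:detail} states the results, and Section~\ref{sec:example} returns to Example~\ref{ex:rural}.

\subsection{The formula: in detail}\label{sec:detail}

It remains to understand $T$.
We read $n^{-x/h}$ as $0$ when $h=0$ and as $1$ when $h=\infty$.

\begin{lemma}\label{lem:hitting}
Suppose that $\beta\le3\ell$ and $h<\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $x>0$ is fixed and $t=(x+o(1))L$, then $\PP(T\le t)=1-n^{-x/h}+o(1)$.
\item If $h\ge\sqrt L$, then $\PP(T\le L^{1/3})=o(1)$.
\end{enumerate}
\end{lemma}

Combining the lemmas gives our main result, which places no restriction on $B$.

\begin{theorem}\label{thm:main}
In the random one-to-one market with $n$ workers and $n$ firms, for every fixed $x\in(0,1]$,
\[
\lim_{n\to\infty}\ \max_{B\subseteq W\times F}\ \Big|\,p_x(B)-\big(1-n^{-x/h(B)}\big)\Big|=0.
\]
In particular, a feasible solution exists with probability $1-n^{-1/h(B)}+o(1)$.
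\end{theorem}

The two corollaries concern sequences of lists $B=B_n$ in this market.
The first determines how many pairs can be forbidden.

\begin{corollary}\label{cor:number}
Fix a real number $c$, and suppose that $|B|=n(\ln\ln n+\ln\ln\ln n+c+o(1))$.
\begin{enumerate}[label=(\roman*)]
\item However the pairs are arranged, $p(B)\le1-\exp(-e^{-c})+o(1)$.
\item If the largest number of forbidden pairs containing any one participant is $o(n/\ln\ln n)$, then $p(B)\to1-\exp(-e^{-c})$.
\end{enumerate}
\end{corollary}

The second gives a test that ignores the shape of the constraints.
Appendix~\ref{app:sharp} shows that both halves are sharp.

\begin{corollary}\label{cor:share}
If $d(B)\ln n\to\infty$, then $p(B)\to1$.
If $d(B)\ln n\ln\ln n\to0$, then $p(B)\to0$.
\end{corollary}

Thus the freedom to choose among stable matchings turns some very unlikely events into near certainties.
This depends on exact balance.
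When the sides differ in size, a list of constraints consists of a set $B$ of forbidden pairs and a set of participants who must be matched.

\begin{proposition}\label{prop:unbalanced}
Consider the random one-to-one market whose sides have sizes $n$ and $m>n$.
Let $d$ be the share of the matchings of size $n$ that satisfy a given list of constraints.
As $n\to\infty$, some stable matching satisfies the list with probability $d+o(1)$, uniformly in $m$ and in the list.
\end{proposition}

\subsection{The formula: an example}\label{sec:example}

In Example~\ref{ex:rural}, the ratio $a_v/(1-a_v)$ equals one for each named worker and zero for everyone else. Hence
\[
h=\sum_{i=1}^k\frac1i\binom ki=\int_0^1\frac{(1+z)^k-1}{z}\,dz=\sum_{i=1}^k\frac{2^i-1}{i},
\]
which is asymptotic to $2^{k+1}/k$ as $k\to\infty$.
If $k$ is fixed, Theorem~\ref{thm:main} says that the designer succeeds with probability tending to one, although deferred acceptance alone would satisfy her only with probability $2^{-k}$.
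If $k\to\infty$, then
\[
p(B)=1-\exp\Big(-\frac{k\ln n}{2^{k+1}}\Big)+o(1).
\]
So the probability falls from one to zero as $k$ passes $\log_2\ln n+\log_2\log_2\ln n+O(1)$.
Near this point, one more named worker roughly doubles the burden.
To keep the same chance of success, the designer needs a market of size $n^{2+o(1)}$.

\appendix
\section*{APPENDIX}

\section{Probabilistic terminology and tools}\label{app:tools}

An event holds {\it with high probability} (whp) if its probability is $1-o(1)$.
We assume throughout that $n$ is large.
We use the following published results.

\begin{fact}[\citealp{KMP}]\label{fact:partners}
In the balanced random market, the number $Z$ of stable partners of a participant is stochastically dominated by a sum of independent indicators with means $1,1/2,\dots,1/n$.
\end{fact}

Thus $\EE Z\le1+L$ and $\EE 2^Z\le n+1$.
By symmetry, a given pair is stable with probability at most $(1+L)/n$.
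By Markov's inequality, whp nobody has more than $L^2$ stable partners.

\begin{fact}[\citealp{Pittel92}; restated in Section~1 of \citealp{Pittel17}]\label{fact:hyperbola}
In the balanced random market, whp every stable matching $\mu$ satisfies $|n^{-3}Q(\mu)R(\mu)-1|\le n^{-1/5}$.
\end{fact}

\begin{fact}[\citealp{AB}; \citealp{AF}, Chapters 2 and 3]\label{fact:AB}
Consider a finite, irreducible, reversible Markov chain in continuous time, with transition probabilities $P_t$ and spectral gap $1$, started from its stationary law $\pi$.
The hitting time $T$ of a state $o$ satisfies
\[
\EE T=\int_0^\infty\Big(\frac{P_t(o,o)}{\pi(o)}-1\Big)dt,
\qquad
\sup_{t\ge0}\big|\PP(T>t)-e^{-t/\EE T}\big|\le\frac1{\EE T}.
\]
\end{fact}

\begin{fact}[\citealp{AKL}; see also Theorems 1.1 and 1.6 in \citealp{Pittel17}]\label{fact:AKL}
In the random market with sides of sizes $n$ and $m=m(n)>n$, the share of each side that has more than one stable partner tends to zero in probability.
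\end{fact}

We also use Chernoff's bound and the following standard martingale version of it.
Let $I_1,I_2,\dots$ be indicators, let $r_i$ be the conditional mean of $I_i$ given the past, and fix $\theta\in(0,1]$.
With probability at least $1-2n^{-4}$,
\begin{equation}\label{eq:mart}
\Big|\sum_{i\le j}(I_i-r_i)\Big|\le\theta\sum_{i\le j}r_i+\frac{4L}{\theta}\qquad\text{for all }j.
\end{equation}
This follows from the maximal inequality for the supermartingales $\exp\big(\pm\theta\sum I_i-(e^{\pm\theta}-1)\sum r_i\big)$, because $e^{\pm\theta}-1\le\pm\theta+\theta^2$.

\section{Proofs omitted from the main text}\label{app:proofs}

\subsection*{Proof of Lemma~\ref{lem:independent}}

Put $\Delta=L^2$ and $\eta=L^{-10}$.
Call a quantity {\it tiny} if it is at most $L^{O(1)}/n$.
Let $\sigma$ be a uniformly random relabelling, that is, a permutation of $W$ together with a permutation of $F$, independent of everything else.

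\begin{claim}
Let $G\subseteq W\times F$ be a fixed graph of maximum degree at most $\Delta$.
The laws of $\{e\in G:\sigma(e)\in B\}$ and $\{e\in G:\sigma(e)\in B^*\}$ are at total variation distance $O(L^{-5})$.
\end{claim}

\begin{proof}
Condition on $\sigma^{-1}(v)$ for each $v\in H$, and let $H'=\sigma^{-1}(H)$.
Except with tiny probability, no two members of $H'$ are within distance two in $G$, and we assume this.
Call a vertex {\it near} if it has a neighbour in $H'$.
There are at most $|H|\Delta$ near vertices.

Let $I_e$ indicate that $\sigma(e)\in B$, and let $r_e=\EE I_e$.
If $e$ meets $\sigma^{-1}(v)$ with $v\in H$, then $r_e=a_v+O(|H|/n)$.
If $e$ misses $H'$, then $r_e$ has a common value $r=(\lambda/n)(1+O(|H|/n))$.
The second set in the claim contains these edges independently, with probabilities $a_v$ and $\lambda/n$ respectively, and the differences between the two sets of probabilities have a tiny sum.
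It therefore suffices to compare $(I_e)$ with independent indicators of means $r_e$.

Write $I_{-e}$ for the family of all indicators other than $I_e$.
By coupling one edge at a time and applying Jensen's inequality, the distance is at most $\sum_e\EE|\PP(I_e=1\mid I_{-e})-r_e|$.
By Bayes' rule, the term for $e$ equals $2r_e$ times the total variation distance between the law of $I_{-e}$ and its law given $I_e=1$.

We couple these two laws.
For each end $u\notin H'$ of $e$, choose $u'\notin H'$ uniformly on the same side as $u$, and swap the values $\sigma(u)$ and $\sigma(u')$.
The resulting relabelling $\sigma'$ has the same law as $\sigma$, and $\sigma'(e)$ is independent of $\sigma$.
Let $E$ be the event that $\sigma'(e)\in B$.
Given $E$, the relabelling $\sigma$ has its original law, while $\sigma'$ has the law of $\sigma$ given $I_e=1$.
So the term for $e$ is at most
\[
2\,\PP\big(E\text{ and }I_{-e}(\sigma)\ne I_{-e}(\sigma')\big).
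\]
A discrepancy requires an edge other than $e$, at one of the swapped vertices, that $\sigma$ or $\sigma'$ maps into $B$.
There are three cases.

{\it The edge $e$ meets $H'$.}
There are at most $|H|\Delta$ such edges. Let $u$ be the other end.
The probability that $u'$ is near is tiny.
If it is not near, the at most $2\Delta$ other edges at $u$ and $u'$ miss $H'$, and each is mapped into $B$ by $\sigma$ or $\sigma'$ with probability at most $2r$.
The total for this case is tiny.

{\it The edge $e$ misses $H'$ but has a near end.}
There are at most $|H|\Delta^2$ such edges, and each term is at most $2r$. Again the total is tiny.

{\it The edge $e=(w,f)$ misses $H'$ and has no near end.}
Given $E$, the pair $(w',f')$ is still uniform.
So, except with tiny conditional probability, neither $w'$ nor $f'$ is near and $(w',f')\notin G$.
Condition on such a pair and on $\sigma'(e)$.
Outside $H'$, the relabelling $\sigma$ is now uniform subject to its values at $w',f'$, and $\sigma'$ is uniform subject to its values at $w,f$.
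Each of the at most $4\Delta$ relevant edges misses $H'$ and, under either relabelling, has an end whose value is not prescribed.
The image of its other end is not heavy, so the edge is mapped into $B$ with probability at most $\eta n/(n-|H|-1)\le2\eta$.
The term for $e$ is therefore $O(r\Delta\eta)$.
Summing over at most $n\Delta$ edges gives $O(\lambda\Delta^2\eta)=O(L^{-5})$.
\end{proof}

For (i), let $P$ be a random market and $G$ its graph of stable pairs.
The relabelled market $\sigma(P)$ is again a random market.
Whether it has a stable matching with $Q\le y$ that avoids a given set depends only on $P$ and on which edges of $G$ are mapped into that set.
By Fact~\ref{fact:partners}, whp $G$ has maximum degree at most $\Delta$.
Condition on $P$ and apply the claim.

For (ii), apply the claim to a perfect matching $G$. This gives
\[
d(B)=(1-\lambda/n)^{n-|H|}\prod_{v\in H}(1-a_v)+O(L^{-5}).
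\]
Since $a_v\le\eta$ for $v\notin H$, both $(1-\lambda/n)^{n-|H|}$ and $\prod_{v\notin H}(1-a_v)$ equal $e^{-\lambda}(1+O(L^{-9}))$. \qed

\subsection*{Proof of Lemma~\ref{lem:correct}}

Whenever everyone is matched, each firm holds the best worker who has proposed to it, and each worker has proposed exactly to his partner and the firms he prefers to it.
So the matching is stable, and its value of $Q$ is the number of proposals made so far.
This gives the first statement and one direction of the second.

Let $\mu$ be a feasible solution.
Say that a pair is {\it lost} when its proposal is refused, its worker is displaced, or it is dissolved.
Suppose that $(w,f)$ is the first pair of $\mu$ to be lost.
It is not dissolved, so $f$ has had a proposal from a worker $w'$ whom it prefers to $w$.
Worker $w'$ had already lost every firm that he prefers to $f$, so his partner in $\mu$ is worse than $f$.
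Then $(w',f)$ blocks $\mu$, a contradiction.
Hence no worker ever passes his partner in $\mu$, and the algorithm returns a matching after at most $Q(\mu)$ proposals. \qed

\subsection*{Proof of Lemma~\ref{lem:coupling}}

We simulate Algorithm~\ref{alg:DA} on $B^*$, prove an auxiliary lemma about the simulation, and then couple it with the resampling chain.

\medskip
\noindent{\bf The simulation.}
For $j\ge1$, let $\gamma_j$ be uniform on $F$ and let $U_j,V_j$ be uniform on $[0,1]$, all independent.
Let $\cF_j$ be the $\sigma$-field generated by the first $j$ triples.
At {\it draw} $j$, the worker $w_j$ whose turn it is draws the firm $\gamma_j$.
If he has proposed to it before, the draw is {\it wasted}.
Otherwise he proposes, and is accepted if $U_j\le1/(N_{j-1}(\gamma_j)+1)$, where $N_j(g)$ is the number of proposals received by $g$ in the first $j$ draws.
This generates the preferences as they are needed: a worker's next choice is uniform among the untried firms, and a firm's $k$th proposer is its best so far with probability $1/k$.

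The first perfect matching is reached at the first draw $J$ by which every firm has been drawn.
By the coupon collector's estimate, $nL/2\le J\le2nL$ whp.
A {\it round} runs from a dissolution to the next perfect matching.
During a round one firm is vacant, and the round ends when that firm accepts a proposal.

Whenever a perfect matching is reached, we allocate the $n$ slots to its $n$ pairs.
The pair containing $v\in H$ gets slot $v$.
A firm whose pair is ordinary both in this perfect matching and in the previous one keeps its slot.
The remaining ordinary slots go to the remaining ordinary pairs in a fixed order.
Each firm {\it carries} the slot of its pair until the next allocation.
If some pair has two heavy members, we instead allocate all slots in a fixed order and abort.
That pair is stable, so by Fact~\ref{fact:partners} we abort with probability at most $|H|^2(1+L)/n=o(1)$.

The slots have values, which form a vector $X_j$ for $j\ge J$.
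At draw $J$, the slot $s$ carried by $g$ gets the value $\one\{V_i\le\alpha_s\}$, where $i$ is the draw at which $g$ accepted its current partner.
Thus $X_J$ has law $\pi$ and is independent of $J$.
If a firm accepts at a draw $j>J$, the slot $s$ that it carries gets the value $\one\{V_j\le\alpha_s\}$.
After each allocation, we declare a pair of the matching to be in $B^*$ if its slot has the value $1$.

This generates $B^*$ correctly wherever the algorithm inspects it.
Indeed, the pairs that change in a round are exactly those whose firms accept during it, and unchanged pairs keep their slots.
So the new pairs receive exactly the slots that were resampled in the round.
Neither the course of the round nor the new allocation depends on the $V_j$ of that round.
Hence the values of these slots are independent, with the correct means.
Finally, a new pair has not been inspected before, since workers only move down their lists.

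The slot of the vacant firm has the value $1$ until the round ends.
Consequently, unless it has failed or been aborted, {\it the algorithm returns a matching at the first draw $j$ with $X_j=0$.}

\medskip
\noindent{\bf Regularity.}
Put $j_1=\lfloor n^2/L^{30}\rfloor$, $\varepsilon=L^{-20}$ and $t_j=\max\{j/n,L^3\}$.
Let $D_j(g)$ be the number of $i\le j$ with $\gamma_i=g$.
Let $K_j(g)$ be the number of $i\le j$ such that $w_i$ had proposed to $g$ before draw $i$.

\begin{lemma}\label{lem:regular}
Whp the following hold for every draw $j\le j_1$ that is made, and every firm $g$.
\begin{enumerate}[label=(\alph*)]
\item In the first $j$ draws, each worker is accepted at most $L^4$ times and makes at most $L^6t_j\le\varepsilon n$ draws.
\item If $j\ge n$, then $K_j(g)\le\varepsilon j$.
\item If $j\ge n$, then $D_j(g)-N_j(g)\le(j/n)^{2/3}+\varepsilon j/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
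Consider also the condition
\begin{equation}\label{eq:crude}
N_j(g)\le2t_j\ \text{ for all }g,\qquad\text{and}\qquad N_j(g)\ge t_j/2\ \text{ for all $g$ if }j\ge nL^3.
\end{equation}
Let $\tau$ be the first draw after which (a) or \eqref{eq:crude} fails.
Stop the process after draw $\min\{\tau,j_1\}$.
We show that whp (a)--(c) and \eqref{eq:crude} hold at every draw $j$ of the stopped process, which implies that $\tau>j_1$.

Before draw $j$, at most $2t_j$ workers have proposed to $g$, and each has made at most $L^6t_j$ draws.
Hence $K_j(g)\le3L^6t_j^2$, which gives (b).

The number of draws wasted at $g$ is $D_j(g)-N_j(g)$, and their conditional probabilities sum to $K_j(g)/n$.
By \eqref{eq:mart} with $\theta=1$, whp
\[
D_j(g)-N_j(g)\le6L^6t_j^2/n+4L\le\varepsilon t_j+4L\qquad\text{for all $j$ and $g$}.
\]
This gives (c) for $j\ge nL^3$.
Up to draw $nL^3$, the conditional probabilities sum to at most $3L^{12}/n$, so the expected number of pairs of draws wasted at $g$ is at most $9L^{24}/n^2$.
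Whp, then, no firm has two wasted draws in this period, which gives the rest of (c).
By \eqref{eq:mart} with $\theta=1/10$, whp $|D_j(g)-j/n|\le j/(10n)+40L$ for all $j$ and $g$.
Together with the last display, this gives \eqref{eq:crude}.

It remains to prove (a).
A firm specified before draw $j$ accepts at that draw with conditional probability at most $1/n$, and at most $3/j$ if $j\ge nL^3+1$.
These bounds sum to at most $2L^3$.
Apply \eqref{eq:mart} to the acceptances of whichever firm currently holds a given worker, and to those of the vacant firm in each round.
Whp each worker is displaced at most $5L^3$ times and at most $5L^3$ rounds are completed.
So each worker is accepted at most $10L^3+2\le L^4-1$ times.

Each draw $i\le j$ ends in acceptance with conditional probability at least $\frac12\cdot\frac1{2t_j+1}\ge\frac1{5t_j}$.
The probability that draw $j$ is made and the last $\lceil20Lt_j\rceil$ draws contain no acceptance is thus at most $n^{-4}$.
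Whp this happens for no $j$.
A worker who starts drawing continues until he is accepted, so by draw $j$ he has made at most $L^4(20Lt_j+2)\le L^6t_j$ draws.
\end{proof}

By (a), whp the algorithm does not report failure within $j_1$ draws.

Call a firm {\it special} if it is heavy, if it has accepted a heavy worker, or if it has accepted at some draw $i$ with $V_i\le\lambda/n$.
Once special, a firm stays special.
A firm that is not special has always carried the same ordinary slot, and that slot has the value $0$.
The expected total number of acceptances is at most $n(1+L)$, so the expected number with $V_i\le\lambda/n$ is at most $\lambda(1+L)$.
Using (a) and Markov's inequality, whp at most $|H|+|H|L^4+L^3\le L^{16}$ firms become special within $j_1$ draws.

\medskip
\noindent{\bf The coupling.}
Define a second process by $Y_J=X_J$ and the following rule for $j>J$.
If $U_j\le n/j$, the slot $s$ carried by $\gamma_j$ gets the value $\one\{V_j\le\alpha_s\}$, and we say that $Y$ takes a {\it step}.
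Once the simulation stops, firms keep their slots and $Y$ continues.
The allocation in force at draw $j$ is a bijection determined by $\cF_{j-1}$.
So each step resamples a uniformly random slot, independently of the past.
In particular, $Y_j$ has law $\pi$ given any value of $J\le j$.

We show that whp $X_j=Y_j$ for every draw $j\in[J,j_1]$ that is made.
Call draw $j\le j_1$ {\it normal} if it is made, if $nL/2\le J<j$, and if at all earlier draws $X$ and $Y$ agree, (a)--(c) hold, and at most $L^{16}$ firms are special.
This event belongs to $\cF_{j-1}$.
It suffices to show that the probability of a separation at a normal draw is $o(1)$.

Fix a normal draw $j$ and put $t=j/n$.
Let $c_j(g)$ be the probability that resampling the slot carried by $g$ would change its value.
Then $c_j(g)=\lambda/n$ unless $g$ is special.
The processes separate only if exactly one of them resamples a slot and its value changes.
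Given $\cF_{j-1}$, this has probability
\begin{equation}\label{eq:separate}
\frac1n\sum_{g\in F}c_j(g)\left|\frac{\one\{w_j\text{ has not proposed to }g\}}{N_{j-1}(g)+1}-\frac1t\right|.
\end{equation}
Let $A=\{g:|D_{j-1}(g)-t|>t^{2/3}\}$.
We split the firms into three classes and bound the expected contribution of each, summed over normal draws.

{\it Class 1: firms to which $w_j$ has proposed.}
Such a firm contributes $c_j(g)/j$.
There are at most $\varepsilon n$ of them, so those that are not special contribute at most $\sum_j\varepsilon\lambda/j=o(1)$ in all.
For a given firm $g$ and any $k\ge n$, (b) shows that $g$ is in this class for $O(\varepsilon k)$ normal draws in $(k,2k]$.
Summing over $O(L)$ such ranges, $g$ contributes $O(\varepsilon L)$.
The special firms therefore contribute $O(\varepsilon L^{17})=o(1)$.

{\it Class 2: other firms outside $A$.}
By (c), $N_{j-1}(g)+1=t(1+O(t^{-1/3}+\varepsilon))$, so $g$ contributes $O(t^{-1/3}+\varepsilon)\,c_j(g)/j$.
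At a normal draw, $\sum_gc_j(g)$ is at most $\sum_s\alpha_s$ plus the number of ones in $Y_{j-1}$.
As $Y$ is stationary and $\sum_s\alpha_s\le\beta$, we have $\EE\big[\one\{j\text{ normal}\}\sum_gc_j(g)\big]\le2\beta$.
The expected total is therefore
\[
O(\beta)\sum_{nL/2<j\le j_1}\frac{(n/j)^{1/3}+\varepsilon}{j}=O\big(\beta(L^{-1/3}+\varepsilon L)\big)=o(1).
\]

{\it Class 3: other firms in $A$.}
Such a firm contributes at most $c_j(g)/n$.
Let $A'\supseteq A$ be the set of firms with $|D_{j-1}(g)-t|>t^{2/3}-1$.
Both sets are defined by the sequence $(\gamma_i)$ alone, whether or not the simulation has stopped.
Chernoff's bound gives $\PP(g\in A')\le2\exp(-t^{1/3}/4)$.
Hence the draws with $t>L^4$ contribute at most $2n^2\exp(-L^{4/3}/4)=o(1)$.

Now let $L/2\le t\le L^4$, so that $\PP(g\in A')\le\rho:=2\exp(-L^{1/3}/6)$.
There are at most $nL^4$ such draws, and $\rho$ is smaller than every fixed power of $1/L$.
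So it suffices to show that
\begin{equation}\label{eq:atypical}
\EE\Big[\one\{j\text{ normal}\}\sum_{g\in A}c_j(g)\Big]\le L^{O(1)}\rho.
\end{equation}
Firms that are not special contribute at most $\lambda\rho$ to the left side, and heavy firms at most $|H|\rho$.
Every other firm equals $\gamma_i$ for some $i<j$ at which either $V_i\le\lambda/n$ or $w_i$ is heavy.

Let $A_i$ be the set of firms $g$ that would belong to $A$ if $\gamma_i$ were replaced by $g$.
It does not depend on $\gamma_i$, it is contained in $A'$, and $\gamma_i\in A$ if and only if $\gamma_i\in A_i$.
So for every event $E_i\in\cF_{i-1}$,
\[
\PP(E_i,\ \gamma_i\in A)=\EE\big[\one_{E_i}|A_i|/n\big]\le\EE\big[\one_{E_i}|A'|/n\big].
\]
In particular $\PP(\gamma_i\in A)\le\rho$.
Since $V_i$ is independent of all the firms drawn, the indices with $V_i\le\lambda/n$ contribute at most $j(\lambda/n)\rho\le\lambda L^4\rho$.
Finally, let $E_i$ be the event that draw $i$ is made by a heavy worker and that (a) holds at all earlier draws.
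At most $|H|(L^{10}+1)$ of the events $E_i$ with $i<j$ can occur, so these indices contribute at most $|H|(L^{10}+1)\rho$.
This proves \eqref{eq:atypical}.
The expected sum of \eqref{eq:separate} over normal draws is thus $o(1)$, as required.

\medskip
\noindent{\bf The change of time.}
We have shown that whp, for all $j\le j_1$, the algorithm returns a matching within $j$ draws if and only if $Y$ reaches $0$ by draw $j$.
Note that $3y\le j_1$.
By (c), whp the first $3y$ draws, if made, contain more than $y$ proposals.
So Lemma~\ref{lem:correct} gives
\[
\PP(Y\text{ reaches $0$ by draw }y)-o(1)\le P^*(y)\le\PP(Y\text{ reaches $0$ by draw }3y)+o(1).
\]
Let $j\in\{y,3y\}$.
Given $J\in[nL/2,2nL]$, the number of steps of $Y$ up to draw $j$ is a sum of independent indicators with mean $n\ln(j/J)+O(1)$.
Whp it is $n(\ln(y/n)-\ell+O(1))$.
By any given time $u\le L$, the resampling chain has whp performed $n(u+o(1))$ resamplings.
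The number of resamplings needed to reach $0$ has the same law in the two processes, and the bounds on $P^*(y)$ follow.

The argument used only the definition of $B^*$ and the bounds on $|H|$ and $\beta$, which treat the two sides alike.
Letting firms propose therefore gives the statement for $R$. \qed

\subsection*{Proof of Lemma~\ref{lem:hitting}}

If $B$ is empty then $T=h=0$, so assume that it is not.
Discard the slots with $\alpha_s=0$.
What remains is a product of irreducible two-state chains, each with spectral gap $1$, so Fact~\ref{fact:AB} applies.
A slot that starts at $0$ is at $0$ at time $t$ with probability $1-\alpha_s+\alpha_se^{-t}$.
Put
\[
\Phi^*(z)=\prod_s\Big(1+\frac{z\alpha_s}{1-\alpha_s}\Big),\qquad
\Phi(z)=\prod_v\Big(1+\frac{za_v}{1-a_v}\Big).
\]
Substituting $z=e^{-t}$ in Fact~\ref{fact:AB}, and expanding the product $\Phi$, gives
\[
\EE T=\int_0^1\frac{\Phi^*(z)-1}{z}\,dz,\qquad h=\int_0^1\frac{\Phi(z)-1}{z}\,dz.
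\]
The factors for heavy participants are the same in both products.
In each, the logarithm of the product of the other factors is $z\lambda+O(zL^{-9})$.
So $\Phi^*(z)=\Phi(z)(1+O(zL^{-9}))$.
As $\Phi(z)\le\Phi(1)=1/q$, it follows that $|\EE T-h|=O(L^{-9}/q)$.

We next record bounds that hold for every nonempty $B$ with $h<\infty$:
\begin{equation}\label{eq:bounds}
\frac{(1-q)^2}{\beta}\le qh\le\min\Big\{1,\frac1\beta+\frac3{\beta^2}\Big\},\qquad q\le e^{-\beta}.
\end{equation}
The last is immediate.
For the others, let $Z$ be a sum of independent indicators with means $a_v$, so that $qh=\EE[Z^{-1};Z>0]\le1$.
The lower bound is the Cauchy--Schwarz inequality.
For the upper bound, use $\frac1k\le\frac1{k+1}+\frac3{(k+1)(k+2)}$ for $k\ge1$, together with $\EE z^Z\le e^{-\beta(1-z)}$.
These give $qh\le\int_0^1(1+3(1-z))e^{-\beta(1-z)}dz\le1/\beta+3/\beta^2$.

By \eqref{eq:bounds}, either $q\ge1/2$ or $1/q\le4\beta h$.
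Hence $\EE T=h+o(1+h)$.
If $h<\sqrt L$, both sides of (i) are $1-o(1)$, the left by Markov's inequality.
If $h\ge\sqrt L$, then $\EE T=(1+o(1))h$, and Fact~\ref{fact:AB} gives $\PP(T\le t)=1-e^{-t/\EE T}+o(1)$ uniformly in $t$.
Both (i) and (ii) follow. \qed

\subsection*{Proof of Theorem~\ref{thm:main}}

If $h=\infty$, some participant has no permitted partner, and both $p_x(B)$ and $1-n^{-x/h}$ are zero.
So let $h<\infty$, and suppose first that $\beta\le3\ell$.
By Lemma~\ref{lem:independent}(i), we may replace $B$ by $B^*$.

For $x<1$, apply Lemma~\ref{lem:coupling} with $y=\lfloor n^{1+x}\rfloor$, followed by Lemma~\ref{lem:hitting}(i).

For $x=1$, the same two lemmas with $y=\lfloor n^2/L^{31}\rfloor$ give $P^*(y)=1-n^{-1/h}+o(1)$.
This is the required lower bound.
If $h<\sqrt L$, it equals $1-o(1)$ and we are done.
Suppose that $h\ge\sqrt L$.
By Fact~\ref{fact:hyperbola}, whp every stable matching with $Q>y$ has $R\le3nL^{31}$.
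By Lemma~\ref{lem:coupling} for $R$, the probability that such a matching avoids $B^*$ is at most $\PP(T\le32\ell)+o(1)$.
This is $o(1)$ by Lemma~\ref{lem:hitting}(ii), which gives the upper bound.

Finally, suppose that $\beta>3\ell$, and choose $B'\subseteq B$ with $\lfloor3n\ell\rfloor$ pairs.
Both sets have $q\le2L^{-3}$.
By \eqref{eq:bounds}, each has burden at least $(1-q)^2/(q\ln(1/q))\ge L^2$, or infinite burden.
So $1-n^{-x/h(B)}=o(1)$, while the cases already proved give $p_x(B)\le p_x(B')=o(1)$. \qed

\subsection*{Proofs of Corollaries~\ref{cor:number} and~\ref{cor:share}}

In Corollary~\ref{cor:number}, $e^\beta/\beta=(e^c+o(1))L$.
By \eqref{eq:bounds}, $h\ge(1-o(1))e^\beta/\beta$, and Theorem~\ref{thm:main} gives (i).
Under the hypothesis of (ii), $\sum_va_v^2\le\beta\max_va_v=o(1)$, so $q=(1+o(1))e^{-\beta}$.
Now \eqref{eq:bounds} gives $h=(e^c+o(1))L$, and (ii) follows.

For Corollary~\ref{cor:share}, we have $d(B)=q+O(L^{-3})$ for every $B$.
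This follows from Lemma~\ref{lem:independent}(ii) if $\beta\le3\ell$.
Otherwise $q\le L^{-3}$ and $d(B)\le d(B')=O(L^{-3})$, with $B'$ as in the previous proof.
If $d(B)L\to\infty$, then $h\le1/q=o(L)$.
If $d(B)L\ell\to0$, then either $q=0$ or $q\ln(1/q)=o(1/L)$, so $h/L\to\infty$ by \eqref{eq:bounds}.
Apply Theorem~\ref{thm:main} in each case. \qed

\subsection*{Proof of Proposition~\ref{prop:unbalanced}}

We may assume that there are $n$ workers and $m$ firms.
Let $p$ be the probability in question, and let $\delta$ be the expected share of workers with more than one stable partner.
By Fact~\ref{fact:AKL}, $\delta=o(1)$.

By symmetry, the worker-optimal stable matching $\mu$ is uniform among the matchings of size $n$, so it satisfies the list with probability $d$.
The same participants are matched in all stable matchings \citep{MW70}.
So if $\mu$ violates the list and another stable matching does not, then $\mu$ contains a pair of $B$ whose worker has more than one stable partner.
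By symmetry, a given pair lies in $\mu$ and has such a worker with probability $\delta/m$. Hence
\[
0\le p-d\le\delta|B|/m.
\]
This suffices if $|B|\le m/\sqrt\delta$.
Otherwise, weaken the list so that it only forbids $\lfloor m/\sqrt\delta\rfloor$ pairs of $B$.
The number of these pairs in $\mu$ has mean $b=\lfloor m/\sqrt\delta\rfloor/m\to\infty$ and variance at most $b+b^2/(m-1)$.
By Chebyshev's inequality, $\mu$ satisfies the weakened list with probability $o(1)$.
The display, applied to the weakened list, now gives $d\le p=o(1)$. \qed

\section{Examples showing that $d(B)$ does not determine the answer}\label{app:sharp}

Fix $C>0$.
Suppose first that one worker must be employed at one of $\lfloor Cn/L\rfloor$ named firms, and that there are no other constraints.
Then $d(B)\sim C/L$ and $h\sim L/C$, so $p(B)\to1-e^{-C}<1$.
Thus the first hypothesis of Corollary~\ref{cor:share} cannot be replaced by a constant lower bound on $d(B)\ln n$, however large.

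Now spread the forbidden pairs evenly, so that nobody belongs to more than $\lceil\beta\rceil$ of them.
For $\beta=\ell+\ln\ell-\ln C+o(1)$, Lemma~\ref{lem:independent}(ii) gives $d(B)\sim C/(L\ell)$, and Corollary~\ref{cor:number} gives $p(B)\to1-e^{-C}>0$.
Thus the second hypothesis cannot be replaced by a constant upper bound on $d(B)\ln n\ln\ln n$, however small.

Finally, take an evenly spread list with $\beta=\ell-\ln C+o(1)$.
Here $d(B)\sim C/L$, just as in the first example.
But \eqref{eq:bounds} gives $h\sim L/(C\ell)$, so $p(B)\to1$.
The two lists permit asymptotically the same number of matchings, yet only the evenly spread one is compatible with stability whp.

\end{document}
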